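# Best Responses in Unweighted Tree Structured Games Simulate All Monotone Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree structured potential games model observed behavior as a local maximum of a potential, reached by random best responses from a random start. We characterize the distributions that this process produces when players have two actions. Up to renaming actions, polynomially many auxiliary players and inverse polynomial error, they are exactly the distributions sampled by monotone circuits of polynomial size. Majority dynamics on unweighted trees of degree four, with fixed tie-breaking and stubborn leaves, already suffices. When each of $k$ context bits enters at one player, such games of polynomial size compute a function that needs $2^{\Omega(\sqrt k)}$ players on unweighted trees of degree three. Computing it by global maximization on any tree needs $\Omega(k/\log k)$ actions. If one-way functions exist, the distribution of outcomes cannot be learned in polynomial time, even when the tree and all its edge parameters are known.

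## 1 Introduction

Trees are the standard tractable case of structured prediction. Their global maxima and Gibbs likelihoods can be computed by dynamic programming. Their Gibbs distributions can be learned efficiently [1], and for binary variables this remains true when only the leaves are observed [2]. The price is limited expressive power, since little information crosses an edge.

Garg and Jaakkola [3] argued that strategic behavior calls for local maxima in place of global ones. In their model, players on a tree take random turns to best respond until they reach an equilibrium. This induces a distribution over equilibria. Their max-margin method does not use that distribution, and their evidence for the advantage of local maxima is experimental. Two basic questions remain. What can the model express, and can its predictions be learned?

With two actions, one might expect the answers to resemble those for ordinary tree models. Every improving sequence has only $O(n^2)$ moves [4]. On an unweighted tree of bounded degree, there are finitely many types of players, influence is symmetric, and the random start offers no prepared state from which to compute.

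We show that these games can nevertheless simulate every monotone circuit with random inputs (Theorem 1). Monotone circuits can in turn simulate every two-action tree game (Theorem 2). In particular, the outcome of an unweighted coordination game on an *arbitrary* network can be reproduced, to inverse polynomial error, by some of the players on a polynomially larger tree of degree four. The reason is that a player can switch many times before the game ends, so one edge can carry a long message.

This power is lost on unweighted trees of degree three, and under global maximization with a bounded number of actions (Theorem 3). It also has a cost. Likelihoods are NP-hard to approximate, and learning the induced distribution is intractable if one-way functions exist (Theorem 4).

## 2 Setting

There are $n$ players on a tree $T$. Unless stated otherwise, player $i$ has an action $y_i\in\{0,1\}$. As in [3], the potential is

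$$f(y;x,T,\theta)=\sum_{ij\in T}\theta_{ij}(y_i,y_j)+\sum_i\theta_i(y_i)+\sum_i x_i(y_i).$$

Our contexts are indexed by $z\in\{0,1\}^k$. Each bit determines the term $x_i$ of its own *input player*, and all other context terms vanish. We allow $k=0$.

Play starts from a uniformly random profile. At each step a uniformly random player is selected, and switches if this strictly increases $f$. The *outcome* is the equilibrium at which play ends.

A game is *unweighted* if $\theta_{ij}(y_i,y_j)=1\{y_i=y_j\}$ on every edge. A *majority game* is an unweighted tree game with two kinds of players:

- A player of degree four has node term $+y_i$ or $-y_i$. It follows the majority of its neighbors and breaks a tie toward 1 or 0, respectively. We say that it *leans* to that action.
- A leaf has node term $+2y_i$ or $-2y_i$. It has a dominant action, at which we call it *stubborn*.

An input player of a majority game has degree four, node term $-y_i$ and context term $2z_iy_i$, so it leans to $z_i$. Every equilibrium of a majority game has margin at least one.

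A *monotone circuit* consists of binary AND and OR gates and constants. Its size counts inputs, gates and outputs. We write $C(z,r)$ for a circuit with context $z$ and independent fair bits $r$. Distances between distributions are in total variation.

Work on learning graphical games has mainly sought the set of equilibria [5; 6]. Our concern is which equilibrium occurs. Majority dynamics on trees has been studied with regard to consensus and stabilization [7; 8; 9].

Complete proofs appear in the Supplementary.

## 3 The Expressive Power of Tree Structured Games

Majority rules are known to simulate circuits on lattices, from an initial configuration that encodes the circuit [10; 11]. Symmetric weighted networks can be driven by a clock subnetwork [12], an idea that we also use. These constructions rely on cycles in the graph and on a chosen initial state. Our main result needs neither.

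**Theorem 1.** *Let $C(z,r)$ be a monotone circuit of size $s$, and let $0<\epsilon<1/2$. In time polynomial in $s$ and $\log(1/\epsilon)$, one can construct a majority game and a vector $\bar y$ with the following property. For every context $z$, the outcome is within distance $\epsilon$ of*

$$(Y,Y,\bar y),\qquad Y=C(z,r).$$

Each output bit is held by two adjacent players. Every other player, including the input players, ends at an action that depends on neither $z$ nor $r$. The outcome therefore carries no trace of the computation apart from its result.

Monotonicity is the only restriction on efficient computation in this model.

**Theorem 2.** *Consider a two-action tree game with $n$ players and arbitrary real parameters, or an unweighted game with $n$ players on any graph. After renaming the actions of some players and the values of some context bits, there is a monotone circuit $C$ of size polynomial in $n/\epsilon$ such that, for every $z$, the outcome is within distance $\epsilon$ of $C(z,r)$.*

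Together, the two theorems give the characterization stated in the abstract. If a context supplies each bit along with its negation, De Morgan's laws extend Theorem 1 to every function of the context that has a small Boolean circuit.

### 3.1 The construction

We first build *timers*: subtrees whose roots follow a prescribed sequence of actions, whatever the rest of the tree does.

A ternary tree of players who lean to 0 drives its root to 0 from a random start, and only later passes on the signal from its leaves. We use this temporary zero to clear a long path. A wave of ones then crosses the path in a predictable time. Combining such delays and amplifying their reliability produces any desired schedule. Amplification by repeated composition goes back to [13; 14].

We then attach one register for each gate of $C$ to a common path. Timers open and close the connections so that the gates are evaluated one at a time. At the end, they erase every writable register except the outputs.

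### 3.2 Local versus global maxima

Let $G_k$ be a family of bounded degree expanders on $[k]$, and let

$$F_k(z)=\bigvee_{ij\in G_k}(z_i\wedge z_j).$$

By Theorem 1, there is a majority game with $k^{O(1)}$ players in which a designated player ends at $F_k(z)$ with probability at least $1-2^{-k}$.

**Theorem 3.** *Consider a tree game with a designated output player, in which each of the $k$ context bits enters at its own input player.*

*(a) Allow any number of players, arbitrary real parameters and at most $q$ actions per player. If, for every $z$, every global maximizer gives the output player the action $F_k(z)$, then $q=\Omega(k/\log k)$.*

*(b) Suppose that the game is unweighted and has maximum degree at most three. If, for every $z$, the output player ends at $F_k(z)$ with probability at least $2/3$, then $n\ge 2^{\Omega(\sqrt k)}$.*

Part (a) gives an unconditional sense in which local maxima selected by play are more expressive than global maxima. Part (b) shows that the degree in Theorem 1 is optimal for unweighted games. Its proof reweights the edges, in the spirit of Poljak's analysis of cubic graphs [15].

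## 4 Learning the Induced Distribution

The NP-hardness results of [3; 16] concern the search for a tree. Once the tree is given, the max-margin constraints of [3] form a linear program. We show that learning the behavior of the game remains hard, whatever form the learner's hypothesis takes.

Other hardness results for learning distributions concern latent Markov models with more than two states [17] and Ising Gibbs distributions [18]. Our reduction combines Theorem 1 with standard uses of pseudorandom functions and slice functions [19; 20; 21].

**Theorem 4.** *In (a) and (b), assume that one-way functions exist. Each part refers to a family of majority games with $\lambda^{O(1)}$ players, constructible in polynomial time. The learner runs in randomized polynomial time. It knows the entire game except for $2\lambda$ leanings, which are determined by a uniform key $K\in\{0,1\}^\lambda$.*

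*(a) There is such a family without contexts for which any learner, given independent outcomes, outputs a sampling circuit at expected distance $1-\lambda^{-\omega(1)}$ from the outcome distribution.*

*(b) There is such a family, with an efficiently samplable distribution of contexts, in which the key and context determine one player's final action with probability at least $1-2^{-\lambda}$. Given independent pairs of contexts and outcomes, any learner predicts this action on a fresh context with probability at most $1/2+\lambda^{-\omega(1)}$.*

*(c) For some constant $\eta>0$, it is NP-hard to approximate, within a factor $2^{n^\eta}$, the probability that a given majority game ends at a given profile.*

The learner observes every player in these statements. The obstacle in (a) is purely computational: there are only $2^\lambda$ candidate distributions, so $O(\lambda)$ samples suffice for any fixed accuracy.

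## Discussion

Replacing global maxima by the outcomes of best responses turns a tree into a general model of monotone computation. This supports the modeling thesis of [3]. It also shows that the difficulty of quantitative evaluation noted there is inherent in the worst case.

Our games use many auxiliary players, and we have not optimized the polynomial overhead. The hardness results do not cover contexts that strongly perturb every player. Theorem 3(b) limits what unweighted trees of degree three can compute, but whether their outcome distributions can be learned in polynomial time is left open.

---

# Supplementary Material

## A Preliminaries

Give each player an independent Poisson clock of rate one, and let it best respond whenever its clock rings. This does not change the distribution of the outcome. We use three standard properties of this construction for majority games. They also hold on infinite trees of bounded degree [22].

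**Monotonicity.** With the clocks fixed, raising initial actions or externally prescribed trajectories can only raise the other trajectories.

**Duality.** Exchanging 0 and 1 in all leanings, stubborn actions and initial actions complements the entire run.

**Locality.** Suppose that two runs use the same rules, initial actions and clocks at all players at distance less than $\ell$ from $v$. If $\ell\ge30t$, they agree at $v$ throughout $[0,t]$, except with probability at most $e^{-\ell}$.

To verify locality, trace first disagreements backward from $v$. This gives a simple path of $\ell$ players whose clocks ring in order toward $v$ by time $t$. Such a path exists with probability at most $4^\ell t^\ell/\ell!\le(4et/\ell)^\ell\le e^{-\ell}$.

Let $m$ be a sufficiently large integer and put $W=m^9$. An event is *overwhelming* if its probability is $1-e^{-\Omega(m)}$. The implied constants will be uniform, so we may intersect polynomially many such events.

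A player is *prompt* if its clock rings in every interval of length $m$ within $[0,(m+2)W]$. Dividing this range into intervals of length $m/2$ shows that promptness is overwhelming. For $t\le(m+1)W$ and $t'\le\infty$, we have the following rule.

> $(\star)$ Suppose that throughout $[t,t']$ three neighbors of a prompt player play $b$, or two do and the player leans to $b$. Then the player plays $b$ throughout $[t+m,t']$.

## B Timers

A *module* is a finite rooted tree in which every player is either a stubborn leaf or has a leaning and three children. Its root has one outside neighbor.

A module *shows* $b$ on a time interval if its root plays $b$ throughout that interval for every trajectory of the outside neighbor. By monotonicity, it suffices to check the two constant trajectories. This event depends only on the module's own clocks and initial actions. Such events are therefore independent for disjoint modules, and their conclusions hold whatever feedback comes from the surrounding game.

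A module is *settled* if its players can be labeled as follows. Each leaf is labeled by its stubborn action. Every other player with label $b$ has three children labeled $b$, or has two and leans to $b$. By induction from the leaves, all these players play their labels in every equilibrium of the surrounding game.

A *schedule* is a right-continuous function $w:[0,\infty)\to\{0,1\}$ whose jumps lie in $\{W,2W,\dots,mW\}$. A module *follows $w$ with slack $h$* if it shows the value of $w$ on $[t+h,t'-h]$ for every maximal interval $[t,t')$ on which $w$ is constant. This includes the last, infinite interval.

A class of schedules is *realizable* if, given $m$ and a member $w$, we can construct in time $m^{O(1)}$ a module that

- is settled, with root label $w(\infty)$, and
- follows $w$ with slack $O(m^6)$ with overwhelming probability.

The constants may depend only on the class. We will show that the class of all schedules is realizable.

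Let $B_D$ be the complete ternary tree with $D$ levels of players, all leaning to 0. Its root has one outside neighbor, and each bottom player has three.

**Lemma 1.** *There is $\gamma>0$ such that the following holds for all large $a$ and $D=\lceil90a\rceil$. With probability at least $1-e^{-\gamma a}$, the root of $B_D$ plays 0 throughout $[a,3a]$ for all trajectories of the outside neighbors.*

*Proof.* First take the infinite ternary tree, with the outside neighbor of the root fixed at 1. At each ring, the root adopts the majority action of its three children, as in the directed model of [23]. Let $p(t)$ be the probability that the root plays 1, and let $g(t)$ be the probability that at least two children do. Then $p(0)=1/2$ and $p'=g-p$.

Consider a modified run in which the children always see the root as playing 1. This raises their trajectories and makes them independent copies of the root process. Hence $g\le3p^2-2p^3$.

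The inequality is strict for $t>0$, because the following event has positive probability. The root starts at 0, its children start at $(0,1,1)$, and the children of its second child start at $(0,1,1)$. Among these seven players, exactly the second child has rung by time $t$. That child then plays 0 in the original run and 1 in the modified run, which changes the majority among the three children. Thus

$$p'<-p(1-p)(1-2p)\qquad(t>0).$$

It follows that $(1/2-p(t))\exp(-\int_0^t2p(1-p))$ increases strictly from zero. So $p(t)<1/2$ for $t>0$, and $p$ decreases. For $t\ge1$ we obtain $p'\le-\gamma_0p$, where $\gamma_0=1/2-p(1)>0$. Also, $g\le p$.

If the root plays 1 at some time $t\ge a$, then either it does so at time $a$, or it later rings while at least two children play 1. The probability of this is at most

$$p(a)+\int_a^\infty g(t)\,dt=O(e^{-\gamma_0a}).$$

By locality, the bound transfers to $B_D$ on $[a,3a]$, with all outside neighbors fixed at 1, at an additional cost of $e^{-D}$. Monotonicity handles all other outside trajectories. $\square$

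**Lemma 2.** *Suppose that a settled module of size $m^{O(1)}$ follows $w$ with slack $h=O(m^6)$ with probability at least $0.99$. Then we can construct a settled module of size $m^{O(1)}$, with the same root label, that follows $w$ with slack $h+O(m\log m)$ with overwhelming probability.*

*Proof.* Take a root leaning to 1 with three children leaning to 0. Give each child three copies of the module.

Suppose that at least eight of the nine copies show $b$. If $b=0$, rule $(\star)$ brings all three children to 0. If $b=1$, it brings at least two children to 1. In both cases the root shows $b$ after an additional delay of $2m$, provided the four new players are prompt.

Iterate this construction $\nu=\lceil\log_2m\rceil$ times. Call an original copy good if it follows $w$, and call a composite good if at least eight of its nine parts are good. By independence, the failure probabilities satisfy $\delta_{j+1}\le36\delta_j^2$. Hence $36\delta_\nu\le0.36^{2^\nu}\le e^{-m}$. A good composite whose added players are prompt follows $w$ with slack $h+2\nu m$.

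The size grows by a factor $O(9^\nu)=m^{O(1)}$. All new players receive the original root label. $\square$

**Lemma 3.** *For each fixed $J$, the schedules with at most $J$ jumps are realizable.*

*Proof.* We use induction on $J$. A stubborn leaf handles a constant schedule. By duality, we may assume that $w$ starts at 0. Let its first jump occur at $L$, so $m^9\le L\le m^{10}$. Let $\tilde w$ equal 1 before $L$ and $w$ from then on. It has fewer jumps, so it has a module $S$.

*Construction.* Put $a=11\max(1,1/\gamma)\ln m$ and $D=\lceil90a\rceil$. Let $B(S)$ be $B_D$ with three copies of $S$ below each bottom player. Define $B(1)$ in the same way, using leaves stubborn at 1. Both have polynomial size, since $3^D=m^{O(1)}$.

Take a root $o$ leaning to 1, and attach three identical branches. Each branch is a path $v_1,\dots,v_L$ of players leaning to 0, with $v_L$ a child of $o$. The children along a branch are:

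- for $v_1$, three copies of $B(1)$;
- for $v_i$ with $1<i<L$, the player $v_{i-1}$ and two copies of $B(1)$;
- for $v_L$, the player $v_{L-1}$ and two copies of $B(S)$.

The module is settled. The copies of $B(1)$ and the players $v_1,\dots,v_{L-1}$ have label 1. The players of $B(S)$ above the copies of $S$ have label $w(\infty)$, as do $v_L$ and $o$.

*Good events.* On a branch, let $\sigma(t)$ be the time reached by starting at $t$ and waiting successively for rings of $v_1,\dots,v_L$. Then $\sigma(t)-t$ has mean and variance $L$. With probability $1-o(1)$, all of the following hold:

1. Every copy of $B(1)$ and $B(S)$ shows 0 on $[a,3a]$.
2. Every $v_i$ rings in $[a,2a]$, and $o$ rings in $[2a,3a]$.
3. Every copy of $S$ follows $\tilde w$, and every player is prompt.
4. On each branch, $|\sigma(t)-t-L|\le m^6$ for $t=3a$ and for $t=m^2$.

The first two items involve $O(m^{10})$ events, each failing with probability at most $m^{-11}$. The third is overwhelming. The fourth follows from Chebyshev's inequality. Assume all four, and fix any trajectory of the outside neighbor.

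*Before the first jump.* By items 1 and 2, all the $v_i$ and $o$ play 0 at time $3a$. The root cannot switch to 1 until some $v_L$ plays 1.

Consider a branch from time $3a$ until the root first switches. For $i\ge2$, player $v_i$ can switch to 1 only if one of its two neighbors along the path plays 1, where $v_{L+1}=o$. The first of $v_i,\dots,v_L$ to switch must therefore be $v_i$, and $v_{i-1}$ must have switched earlier. So $v_L$ cannot switch before $\sigma(3a)$. By item 4, the root plays 0 on $[3a,L-m^6]$.

*After the first jump.* By $(\star)$, every copy of $B(1)$ shows 1 from time $(D+1)m\le m^2$ onward. At its next ring, $v_1$ adopts 1 permanently. The same then happens to $v_2$, and so on. By item 4, $v_{L-1}$ plays 1 from time $L+2m^6$ onward.

Again by $(\star)$, the copies of $B(S)$ follow $\tilde w$ with slack $O(m^6)$. Once $v_{L-1}$ plays 1, the best response of $v_L$ is $b$ whenever its two copies of $B(S)$ show $b$. Two more applications of $(\star)$ show that $o$ follows the part of $\tilde w$ after $L$ with slack $O(m^6)$.

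The module thus follows $w$ with probability $1-o(1)$. Lemma 2 completes the induction. $\square$

**Lemma 4.** *The class of all schedules is realizable.*

*Proof.* A *pulse* of $w$ is a maximal interval on which $w=1$. A schedule with at most two pulses has at most four jumps, so Lemma 3 applies with $J=4$.

If there are $P\ge3$ pulses, divide them into three groups, each of size at least $\lfloor P/3\rfloor\ge P/5$. Form three schedules by omitting one group at a time. Construct their modules recursively, and attach them to a root leaning to 1.

Each pulse of $w$ occurs in two of these schedules, and wherever $w=0$, all three are 0. By $(\star)$, the root follows $w$ with additional slack $m$. The same observation shows that the module is settled, with root label $w(\infty)$.

Each recursive call has at most $4P/5$ pulses. The recursion therefore has depth $O(\log m)$ and polynomial size. A union bound finishes the proof. $\square$

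## C Proof of Theorem 1

Take $m$ to be a sufficiently large constant multiple of $\lceil s+\log(1/\epsilon)\rceil$. Let $h=O(m^6)$ be the slack in Lemma 4, and put $\ell=m^7$. Slot $j$ is the interval $[jW,(j+1)W)$, except that the last slot used extends forever.

### The game

A *cell* leans to 0 and has two *line neighbors* and two attached modules. Its *mode* is the number of these two module roots that play 1. Its best response is

- 0 in mode 0, when we call it *closed*;
- the AND of its line neighbors in mode 1;
- the OR of its line neighbors in mode 2, when we call it *open*.

We prescribe a mode for each slot, and use Lemma 4 to realize the schedules $1\{\text{mode}\ge1\}$ and $1\{\text{mode}=2\}$. When these schedules are followed, the mode is correct except within $h$ of a slot boundary. Near a boundary between two slots it lies between the old and new modes, because a module whose schedule does not jump remains constant.

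A *junction* leans to 1 and has three line neighbors and a leaf stubborn at 1. Its best response is the OR of its line neighbors.

Assign a *register* to every input, gate and output of $C$, and add one extra register for the constant 1. The *bus* is a path with one junction per register and one cell between consecutive junctions. The missing line neighbor at each end is a leaf stubborn at 0. Each junction is joined to its register by a *lead*, which is a path of $\ell$ cells with a common prescribed mode.

There are four kinds of registers.

- A *constant register* is a stubborn leaf.
- A *context register* is an input player. Besides its lead, it has two leaves stubborn at 1 and a module whose schedule is 0 before the last slot and 1 in that slot. While this module shows 0, the best response is 1 if the context bit is 1, and is to copy the lead otherwise.
- A *work register*, used for an AND gate, an OR gate or an output, is a path of two cells ending in a leaf stubborn at 0. Its cells are closed in slot 0 and open afterward. They close again in the last slot unless the register is an output.
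- A *coin register*, used for a bit of $r$, is a cell $u$ that is open before the last slot and closed in it. Its second line neighbor is a player $u^*$, obtained by making a dual copy of $u$, its lead and all their modules. The dual lead ends in a leaf stubborn at 1.

The graph is a tree, and every player other than a stubborn leaf has degree four. This is a majority game of size $m^{O(1)}$, constructible in polynomial time.

Fix $z$. With overwhelming probability, all players are prompt and all attached modules follow their schedules. We analyze the run on this event.

### Initialization

A register *holds* a bit if its one or two players, not counting attached modules, end leaves or dual copies, play that bit. The game is *at rest* if every register holds a bit and all bus and lead players play 0.

In slot 0, close all bus and lead cells. They play 0 from time $h+m$, and the dual leads play 1. By time $h+2m$, the junctions play 0, the work registers hold 0, and the context registers hold $z$.

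In each coin register, $u$ and $u^*$ copy each other from time $h+m$ onward in this slot. They agree after the next ring of either, and hence by $t_0=h+2m$. The game is therefore at rest at the middle of slot 0.

We claim that the coins are jointly within distance $e^{-\Omega(m)}$ of independent fair bits. For this claim we use the unconditioned clocks and initial actions. Run each pair $u,u^*$ in isolation with its two leads and all their modules. Fix the far neighbor of the lead at 0 and that of the dual lead at 1. These isolated runs are independent.

Each isolated run is invariant in distribution under exchanging its two halves and complementing all actions. The values $(0,0)$ and $(1,1)$ of the pair are thus equally likely at $t_0$. Since $\ell\ge30t_0$, locality shows that the isolated pair equals the actual pair at $t_0$ with overwhelming probability. The two members of the actual pair agree with overwhelming probability. This proves the claim.

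Until the transition to the last slot, $u^*$ keeps its value as long as $u$ does. If the value is 0, this holds because $u^*$ computes the AND of its line neighbors. If it is 1, then $u^*$ and every player of the dual lead lean to 1 and have two line neighbors playing 1, so none of them switches. We may therefore treat $u^*$ as constant below, where we will see that $u$ does not change.

### One instruction

Suppose that the game is at rest with register contents $\rho$. For distinct registers $i,j,g$, where $g$ is a work register, we implement

$$\rho_g\leftarrow\rho_g\vee(\rho_i\wedge\rho_j). \tag{1}$$

Choose a bus cell $e$ between the junctions of $i$ and $j$, and use the next four slots as shown in the table. Unlisted bus and lead cells are closed. In each target profile, unlisted bus and lead players play 0, and unlisted registers keep their contents.

| Step | Prescribed modes | Target profile |
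|---|---|---|
| 1 | Leads $i,j$ and all bus cells except $e$ are open; $e$ has mode 1 | Lead $i$ and its side of the bus play $\rho_i$; lead $j$ and its side play $\rho_j$; $e$ plays $\rho_i\wedge\rho_j$ |
| 2 | $e$ has mode 1 | $e$ and its two junctions play $\rho_i\wedge\rho_j$ |
| 3 | Lead $g$ and all bus cells are open | The bus, lead $g$ and register $g$ play $\rho_g\vee(\rho_i\wedge\rho_j)$ |
| 4 | All bus and lead cells are closed | Rest, with the new content of $g$ |

We show that each target is attained by the middle of its slot.

The best response rules above show that each target is a fixed point for the modes of its slot. In steps 1 and 3, both the modes and the target weakly increase from those of the preceding slot. This includes the opening of the work registers in slot 1. In steps 2 and 4, both weakly decrease.

Best responses are monotone in actions and in modes, and the actual modes lie between the old and new modes. By induction over rings, the profile therefore stays between the old and new targets from one slot midpoint to the next. In particular, no register other than $g$ changes.

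In steps 1 and 3, every player that must rise is joined to a player already at 1 by a path of $O(\ell)$ open cells and junctions. The one exception is $e$ in step 1, which rises after both its junctions have risen. Once the modes are correct, promptness completes these moves within time $O(m\ell)=O(m^8)$.

In steps 2 and 4, every player that must fall is either a closed cell or a junction whose line neighbors are closed cells or already play 0. These moves take time at most $2m$ once the modes are correct.

Since $h+O(m^8)<W/2$, every target is reached in time. This proves (1).

### Evaluation and erasure

We may assume that the two arguments of each gate are distinct. Evaluate the gates in topological order. An AND gate takes one instruction (1). An OR gate takes two, each pairing one argument with the extra constant 1. One further instruction copies each output into its own register. With the last slot, this uses slots numbered at most $8s+1\le m$.

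In the last slot, the bus and leads remain closed. Each output register remains open and keeps its value forever. All other actions in the final equilibrium are fixed in advance:

- players in modules play their labels, and leaves play their stubborn actions;
- closed cells and junctions play 0;
- duals of closed cells play 1;
- input players have three neighbors playing 1, and so play 1.

These actions define $\bar y$, which is computable in polynomial time and depends on neither $z$ nor the coins. The total error is $e^{-\Omega(m)}\le\epsilon$. $\square$

## D Proof of Theorem 2

The gain of player $i$ from action 1 over action 0 has the form

$$\Delta_i=\sum_{j\in N_i}J_{ij}y_j+b_i+c_iz_i,\qquad J_{ij}=J_{ji},$$

where $N_i$ is its set of neighbors and the last term occurs only for input players. On a tree, rename actions from the root outward to make every $J_{ij}$ nonnegative. For an unweighted game this already holds. Then rename context bits to make every $c_i$ nonnegative.

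The indicators $[\Delta_i>0]$ and $[\Delta_i\ge0]$ are now threshold functions with nonnegative weights. Every such function has a monotone circuit of size polynomial in its number of variables, regardless of the weights [24].

There are $O(n^2)$ moves in any run. For two-action trees, this is Theorem 6.1 of [4]. It applies to real parameters because the signs of finitely many integer linear forms can be preserved by integer parameters.

For an unweighted game, fix the context. Each player has an integer threshold $\tau_i\in\{0,\dots,|N_i|+1\}$ such that it rises only with at least $\tau_i$ neighbors at 1, and falls only with at most $\tau_i-1$. Every move increases $\sum_{ij}y_iy_j-\sum_i(\tau_i-1/2)y_i$ by at least $1/2$, and this function has range $O(n^2)$.

Away from equilibrium, moves occur at rate at least one. By Markov's inequality, play ends by a time $H=O(n^2/\epsilon)$ except with probability $\epsilon/2$.

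Give each player separate rate one clocks for upward and downward moves. This preserves all transition rates. Cover $[0,H]$ by steps of length $\delta=\Theta(\epsilon/(n^2H))$, chosen so that $1-e^{-\delta}=2^{-b}$ for an integer $b$. With a small enough implied constant, the probability that any step contains two rings is at most $\epsilon/2$.

In a given step, let $U_i$ indicate that the upward clock of $i$ rings, and let $V_i$ indicate that its downward clock does not. These independent variables can be generated as an AND and an OR of $b$ fresh fair bits, respectively. Update all players by

$$y_i\leftarrow\big(y_i\vee(U_i\wedge[\Delta_i>0])\big)\wedge\big(V_i\vee[\Delta_i\ge0]\big).$$

This is monotone, and it agrees with the process whenever the step contains at most one ring. Start from $n$ fair bits and compose the $O(H/\delta)$ steps. $\square$

## E Proof of Theorem 3

Choose a player $v$ such that every component of $T-v$ contains at most $k/2$ input players. Discard the component containing the output player, if there is one. At least $k/2-1$ input players remain in the other components. For $k\ge4$, some union $U$ of these components contains between $k/4$ and $k/2$ input players: take one large component, or accumulate small ones.

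By expansion, $\Omega(k)$ edges of $G_k$ join the bits inside $U$ to the other bits. Since $G_k$ has bounded degree, we can greedily select an induced matching of $\mu=\Omega(k)$ such edges. Set all unmatched bits to zero. Then

$$F_k=\bigvee_{j=1}^{\mu}(\alpha_j\wedge\beta_j), \tag{2}$$

where $\alpha$ enters inside $U$ and $\beta$ enters outside $U$.

**Part (a).** Fix the action $y_v=a$. Let $A_a(\alpha)$ be the maximum total of the terms involving players of $U$, and let $M_a(\beta)$ be the maximum total of the remaining terms. Choose a maximizer for the latter, and let $o_a(\beta)$ indicate whether its output player plays 1. By hypothesis, (2) equals $o_a(\beta)$ for the smallest $a$ that maximizes $A_a(\alpha)+M_a(\beta)$.

Let $\alpha$ range over the $\mu$ unit vectors. The resulting values of (2) spell out $\beta$, so all $2^\mu$ patterns occur.

On the other hand, the $\mu$ maximizing actions are determined by the position of $M(\beta)\in\mathbb R^q$ relative to at most $\mu q^2$ fixed hyperplanes. These have at most $(2\mu q^2+1)^q$ sign patterns. There are at most $2^q$ vectors $o(\beta)$. Hence

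$$2^\mu\le2^q(2\mu q^2+1)^q,$$

which gives $q=\Omega(k/\log k)$.

**Part (b).** We first show that every player moves $O(\log n)$ times in every run. Root the tree at the player in question. Give an edge weight $2^{-j}$ if its upper endpoint has depth $j$. There are at most $3\cdot2^j$ such edges, and the edges with $j\ge\log_2n$ have total weight at most one. The sum of all weights $w_{ij}$ is thus $O(\log n)$.

At a nonroot player, the incident weights form a submultiset of $\{w,w/2,w/2\}$. Any $\tau$ of them therefore weigh at least as much as any $\tau-1$ of them. Take the threshold $\tau_i$ from Section D. There is then a number $\kappa_i$, between zero and the total incident weight, such that the neighbors at 1 have weight at least $\kappa_i$ whenever $i$ rises, and at most $\kappa_i$ whenever $i$ falls. At the root, take $\kappa_i=\tau_i-1/2$.

No move decreases

$$\Phi(y)=\sum_{ij\in T}w_{ij}y_iy_j-\sum_i\kappa_iy_i,$$

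and each move of the root increases it by at least $1/2$. Its range is $O(\log n)$, which proves the bound.

In particular, play ends by time $n^2$ with probability $1-o(1)$. Divide $[0,n^2]$ into steps of length $n^{-6}$. With probability $1-O(n^{-2})$, no step contains two rings. On these events, the outcome equals that of the discrete process in which all players that ring during a step update simultaneously.

Alice, who knows $\alpha$, simulates $U$ in this discrete process. Bob, who knows $\beta$, simulates the rest. Each generates the clocks and initial actions on their own side. They interact only through $v$ and its at most three neighbors in $U$, whose initial actions they exchange.

In each round, both simulate forward on the assumption that the other side's boundary players stay fixed. Each announces the first step at which one of their own boundary players would change, together with the new actions, or announces that there is none. Both simulations are correct through the earlier announced step. They advance to that step and repeat.

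A round costs $O(\log n)$ bits. On the events above there are $O(\log n)$ rounds, and they abort if this bound is exceeded. Bob thus computes (2) with error at most $1/3+o(1)$, using $O(\log^2n)$ bits. Set intersection on $\mu$ elements requires $\Omega(\mu)$ bits of randomized communication for every fixed error below $1/2$ [25]. Therefore $\log^2n=\Omega(k)$. $\square$

## F Proof of Theorem 4

One-way functions yield a pseudorandom family $R_K:\{0,1\}^{2\lambda}\to\{0,1\}$ [26; 27]. This means that $R_K(\xi)$ is computable in polynomial time from $(K,\xi)$, and that no polynomial time oracle algorithm distinguishes $R_K$, for uniform $K$, from a uniformly random function with nonnegligible advantage.

By De Morgan's laws, $R_K(\xi)$ has a polynomial size monotone circuit $C_0(K,\neg K,\xi,\neg\xi)$. In parts (a) and (b), we apply Theorem 1 with $\epsilon=2^{-\lambda}$ and absorb the context bits $(K,\neg K)$ into the node terms. This fixes $2\lambda$ leanings. Everything else, including $\bar y$, is independent of $K$. Replacing polynomially many outcomes by their ideal versions $(Y,Y,\bar y)$ changes probabilities by a negligible amount.

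**Part (a).** Define

$$g_K(\xi)=\begin{cases}0&|\xi|<\lambda,\\ R_K(\xi)&|\xi|=\lambda,\\ 1&|\xi|>\lambda.\end{cases}$$

On the slice $|\xi|=\lambda$, we have $\neg\xi_i=[\sum_{j\ne i}\xi_j\ge\lambda]$, as observed in [21]. Substitute these threshold functions into $C_0$ to obtain $C_1$. Then

$$g_K=\big(C_1\wedge[|\xi|\ge\lambda]\big)\vee[|\xi|\ge\lambda+1]$$

has a polynomial size monotone circuit in $(K,\neg K,\xi)$, constructible in polynomial time. Apply Theorem 1 to the circuit that outputs $\lambda^2$ independent pairs $(\xi,g_K(\xi))$ with $\xi$ uniform. Let $P_K$ be the outcome distribution.

Given a training set, let $E$ be the set of profiles whose output contains at least $\lambda$ distinct strings on the slice that appear in no training example and carry their correct $R_K$ labels. A uniform string lies on the slice with probability $\Theta(\lambda^{-1/2})$, and repetitions have negligible probability. A Chernoff bound gives $P_K(E)\ge1-\lambda^{-\omega(1)}$, uniformly over keys and training sets of a given polynomial size. The learner's distribution $Q$ therefore satisfies

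$$Q(E)\ge1-d_{\rm TV}(Q,P_K)-\lambda^{-\omega(1)}.$$

An oracle algorithm can generate ideal training examples, run the learner, draw a profile from $Q$, and test membership in $E$ using its oracle. For a random function, the labels of new strings are independent fair bits, which we use as follows. Strengthen the test to require that *all* new slice strings in the profile be labeled correctly. Ideal outcomes always meet this requirement, so both bounds above hold for the strengthened event as well. For a random function, the strengthened test passes with probability at most $2^{-\lambda}$. Pseudorandomness now gives

$$\mathbb E\,[1-d_{\rm TV}(Q,P_K)]\le\lambda^{-\omega(1)}.$$

**Part (b).** Apply Theorem 1 to $C_0$, with contexts $(\xi,\neg\xi)$ for uniform $\xi$. The ideal outcome is $(R_K(\xi),R_K(\xi),\bar y)$, so training examples can be generated from an oracle. A fresh context has negligible probability of appearing in the training set. For a random function, the learner thus predicts correctly with probability at most $1/2+\lambda^{-\omega(1)}$. Pseudorandomness gives the same bound for $R_K$.

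**Part (c).** Let $\varphi$ be a CNF formula on $d$ variables. Use fair bits $r_i,r_i'$ for $i\in[d]$. Form $\varphi^+$ by replacing the positive and negative literals of variable $i$ by $r_i$ and $r_i'$, respectively. Consider the monotone circuit with outputs

$$Y_1=\varphi^+\wedge\bigwedge_i(r_i\vee r_i'),\qquad Y_2=\bigvee_i(r_i\wedge r_i').$$

We have $Y=(1,0)$ exactly when $r'=\neg r$ and $r$ satisfies $\varphi$.

Let $s\ge2d$ be the size of this circuit, and apply Theorem 1 with $\epsilon=2^{-4s}$. The profile $((1,0),(1,0),\bar y)$ has probability at least $2^{-s}-2^{-4s}$ if $\varphi$ is satisfiable, and at most $2^{-4s}$ otherwise. An approximation within a factor $2^s$ distinguishes these cases. Since $n\le s^{O(1)}$, we have $n^\eta\le s$ for a suitable constant $\eta>0$. $\square$
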